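# One-Pass Least Squares with Unknown Covariance: Exact Risk and Optimality under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) fits a linear model with nearly linear memory, but unlike least squares it slows down when the covariates are ill-conditioned. We determine how much of this loss is forced by the memory limit. We consider Gaussian regression with $n/d\to\alpha$, any positive noise level, and a covariance with unknown eigenvectors and an arbitrary spectrum in $[1/\kappa,1]$. We find the exact asymptotic minimax risk of one-pass algorithms with $o(d^2)$ bits of memory and unrestricted computation. It is attained by combining mini-batch gradients with scalar weights. We also bound this risk from below by the error of conjugate gradients. It follows that estimation error $\eta$ requires $\Omega(d\sqrt\kappa\log(1/\eta))$ samples in the worst case. This establishes the trade-off conjectured by Sharan, Sidford and Valiant, with the optimal exponent, for every fixed $\kappa$ and arbitrarily small noise.

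## 1 Introduction

Stochastic gradient descent is the standard tool for fitting a model to a stream of data (Robbins and Monro, 1951). For linear regression in dimension $d$ it keeps $\mathcal O(d)$ numbers, whereas least squares keeps a $d\times d$ matrix. The saving has a statistical price. With Gaussian covariates, the prediction error of least squares does not depend on the covariance $\Sigma$, while SGD becomes slower as the condition number $\kappa$ of $\Sigma$ grows.

Many variants of SGD reduce this price. Averaging the iterates restores efficiency in fixed dimension (Polyak and Juditsky, 1992). Suitable momentum lowers the number of samples needed to forget the starting point from order $d\kappa$ to order $d\sqrt\kappa$ (Jain et al., 2018; Varre and Flammarion, 2022). Multiscale step sizes do better when the spectrum is clustered (Kelner et al., 2022). All these methods combine gradients with scalar coefficients. One might hope to gain more from a sketch of the data, a buffer of selected samples, or a compressed preconditioner. Sharan, Sidford and Valiant (2019, Section 1.1) conjectured that the dependence on $\kappa$ cannot be removed: for some distribution over Gaussian designs with condition number $\kappa$, every algorithm needs either $\Omega(d^2)$ bits or $d\cdot\mathrm{poly}(\kappa)$ samples.

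In this paper we determine the best possible use of subquadratic memory when $n$ is proportional to $d$. For every limiting spectrum, and every alignment of the parameter with that spectrum, no one-pass algorithm with $o(d^2)$ bits improves on the best scalar weighting of mini-batch gradients. The optimal risk is the limit of an explicit matrix recursion, and we bound the error of each finite approximation. We then show that, when the eigenvalues are of order one on average, $d$ samples are worth at most a constant number of conjugate gradient steps on the population loss. This yields the lower bound of order $d\sqrt\kappa$. Our results hold for fixed $\kappa$ and any positive noise level. The conjecture is stated for exact labels and also allows $\kappa$ to grow polynomially with $d$; we do not cover these cases.

**Related Works.** Lower bounds for learning with bounded memory go back to Steinhardt and Duchi (2015) and Raz (2016); see also Dagan et al. (2019) and Dudeja and Hsu (2024). For isotropic Gaussian regression, Sharan et al. (2019) showed that accuracy $\eta$ requires $\Omega(d\log\log(1/\eta))$ samples with subquadratic memory. OpenAI (2026) improved this to $\Omega(d\log(1/\eta))$. These two bounds do not involve the condition number and do not identify the risk. Exact learning curves are known for particular streaming procedures (Opper, 1998; Manoel et al., 2017; Paquette et al., 2021). Celentano et al. (2020) found the optimal error among first order methods for isotropic designs. Bounds of order $\sqrt\kappa$ are classical in oracle models (Nemirovski and Yudin, 1983; Braverman et al., 2020), where adaptive queries to a randomly rotated matrix reduce to block Krylov methods (Chewi et al., 2023). Our main theorem is a reduction of this kind for algorithms that see the raw samples and may store any function of them.

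Section 2 states the optimality theorem. Section 3 evaluates the optimal risk in closed form for a family of designs. Section 4 treats the condition number, and Section 5 lists open questions. The proofs are in the appendix.

## 2 Optimality of Weighted Gradients

### 2.1 Overview

We observe independent samples
$$
x_i\sim\mathcal N(0,\Sigma/d),\qquad y_i=x_i^T\theta+\sigma\xi_i,\qquad 1\le i\le n, \tag{1}
$$
where the $\xi_i$ are standard normal and independent of the covariates. The parameters have the form
$$
\Sigma=H\Lambda H^T,\qquad \theta=Ht,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d), \tag{2}
$$
with an unknown orthogonal matrix $H$. The algorithm may know $\Lambda$, $t$, $\sigma$ and $n$.

A *one-pass algorithm with $s$ bits* keeps a state in $\{0,1\}^s$. At time $i$ it replaces the state by an arbitrary measurable function of $i$, the state, the exact sample $(x_i,y_i)$ and an independent random seed. Its output $\hat\theta$ is a function of the final state and the seed. Its risk is
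$$
\mathrm{Risk}_H=d^{-1}\,\mathbb E\big[(\hat\theta-\theta)^Tw(\Sigma)(\hat\theta-\theta)\big].
$$
The choice $w=1$ gives the estimation risk, and $w(\lambda)=\lambda$ gives the prediction risk.

We compare all such algorithms with the following scheme. Divide the stream into $B$ consecutive batches $(X_b,\mathbf y_b)$ of $k=n/B$ samples. Adding or discarding fewer than $B$ samples will not matter, so we treat $k$ as an integer. Starting from an empty matrix $V_0$, put
$$
Y_b=(\mathbf y_b,\;X_bV_{b-1}),\qquad V_b=(V_{b-1},\;X_b^TY_b). \tag{3}
$$
The output is a linear combination of the $2^B-1$ columns of $V_B$ with deterministic weights.

The span of $V_b$ contains the mini-batch gradient $X_b^T(X_bv-\mathbf y_b)$ at every point $v$ in the span of $V_{b-1}$. Hence (3) covers mini-batch SGD started at zero with any deterministic step sizes, momentum parameters and averaging weights. Similar time-ordered products were used by Kong and Valiant (2018) to estimate the noise level.

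We write $|\cdot|$ for the Euclidean and operator norms, and $|\cdot|_F$ and $|\cdot|_*$ for the Frobenius and nuclear norms. The standard basis vectors are $e_j$, and $u\wedge v=uv^T-vu^T$.

### 2.2 Main Results

All limits are taken as $d\to\infty$ under the following two conditions.

**Assumption 2.1.** We have $n/d\to\alpha\in(0,\infty)$. The noise level $\sigma>0$ is fixed, and $w$ is continuous and positive on $(0,1]$.

**Assumption 2.2.** For a fixed $\kappa\ge1$, all $\lambda_j$ lie in $[1/\kappa,1]$, and $|t|^2=d$. The measures $d^{-1}\sum_j\delta_{\lambda_j}$ and $d^{-1}\sum_jt_j^2\delta_{\lambda_j}$ converge weakly to $\mu$ and $\nu$.

Thus $\mu$ is the spectrum of the design, and $\nu$ describes how the parameter is spread over it. Both may have atoms or gaps, and no relation between them is required.

Let $\varepsilon=\alpha/B$. Define measures $\Gamma_b(d\lambda)$ with values in the $2^b\times2^b$ matrices by $\Gamma_0=\nu$ and
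$$
\Gamma_{b+1}=\begin{pmatrix}\Gamma_b&\varepsilon\lambda\Gamma_b\\ \varepsilon\lambda\Gamma_b&\varepsilon^2\lambda^2\Gamma_b+\varepsilon\lambda\,\Omega_b\,\mu\end{pmatrix},
\qquad \Omega_b=\int\lambda\,d\Gamma_b+\sigma^2e_1e_1^T. \tag{4}
$$
We will see that $\Gamma_b$ is the limiting joint spectral measure of the columns of $U_b=(\theta,V_b)$. The best weights therefore give the risk
$$
R_B=\min_{c:\;c_1=1}\;c^T\Big(\int w\,d\Gamma_B\Big)c. \tag{5}
$$

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold. There is a constant $C$, depending only on $\alpha,\kappa,\sigma,w$, such that the following hold for every integer $B\ge\alpha$.*

*(i) The scheme (3), with the weights from (5), can be run in one pass with $\mathcal O(2^Bd\log d)$ bits. Its risk converges to $R_B$ uniformly in $H$.*

*(ii) If $H$ is Haar distributed, every one-pass algorithm with $o(d^2)$ bits satisfies*
$$
\liminf_{d\to\infty}\mathbb E\,\mathrm{Risk}_H\ \ge\ R_B-C/B.
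$$

Applying (ii) to the schemes in (i) gives $R_B-C/B\le R_{B'}$ for all $B,B'\ge\alpha$. This proves the following.

**Corollary 2.4.** *The limit $R^*=\lim_{B\to\infty}R_B$ exists, and $R_B-C/B\le R^*\le R_B$. For any memory budget $s$ with $d\log d\ll s\ll d^2$,*
$$
\lim_{d\to\infty}\ \inf_{\text{one-pass algorithms with $s$ bits}}\ \sup_H\ \mathrm{Risk}_H=R^*.
$$

**Remark 2.5.** The optimal risk is the same throughout the range from nearly linear to nearly quadratic memory. By a diagonal argument, for each $\eta>0$ there is $c>0$ such that, for all large $d$, a worst-case risk below $R^*-\eta$ requires more than $cd^2$ bits.

**Remark 2.6.** The main difficulty in (ii) is that $\Sigma$ has order $d^2$ unknown parameters. What is stored about them may become useful only in combination with later samples. We handle this through the score of the memory state with respect to rotations of $H$. The score is a skew-symmetric matrix $S$, so $I-S$ has an inverse of norm at most one, whatever the algorithm does. Integration by parts then reduces the theorem to showing that $S$ nearly preserves the space generated by applying functions of $\Sigma$ to the columns of $U_B$.

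## 3 Examples

The recursion (4) becomes scalar when $\theta$ is an eigenvector of $\Sigma$ and the other eigenvalues are equal.

**Corollary 3.1.** *Let $\mu=\delta_1$, $\nu=\delta_{\lambda_0}$ and $w=1$. Then $R^*=1/(1+\psi(\alpha))$, where $\psi(0)=0$ and*
$$
\psi'=G(\psi),\qquad G(\psi)=\frac{\lambda_0^2+\{\lambda_0+\sigma^2(1-\lambda_0)^2\}\psi}{\lambda_0+\sigma^2+\lambda_0\sigma^2\psi}.
$$

**Isotropic design.** For $\lambda_0=1$ we obtain $\sigma^2(1/R^*-1)+\log(1/R^*)=\alpha$. This is the curve of Bayesian online learning (Opper, 1998; Manoel et al., 2017).

**One weak direction.** As $\sigma\downarrow0$, the risk tends to $1/\{1+\lambda_0(e^\alpha-1)\}$. A single small eigenvalue thus costs only about $d\log(1/\lambda_0)$ extra samples. A polynomial dependence on $\kappa$ needs a richer spectrum, which we consider next.

## 4 Dependence on the Condition Number

For an integer $D\ge0$, let
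$$
\mathrm{CG}_D=\min\Big\{\int wp^2\,d\nu:\ p\text{ is a polynomial},\ \deg p\le D,\ p(0)=1\Big\}.
$$
For $w(\lambda)=\lambda$, this is the error of $D$ conjugate gradient steps on the population loss, computed with exact access to $\Sigma$.

**Theorem 4.1.** *Let $w=1$ or $w(\lambda)=\lambda$, and put $\beta=\int\lambda^2d\mu$. For every $\sigma>0$,*
$$
R^*\ge\tfrac14\,\mathrm{CG}_D,\qquad D=2\Big\lceil\frac{128\alpha}{\beta}\Big\rceil+\Big\lceil\frac12\log_2\frac{\int w\,d\nu}{\int\lambda\,d\nu}\Big\rceil .
$$

The scheme (3) produces polynomials in $\Sigma$ of degree up to $B$, and $B\to\infty$. The theorem shows that the randomness of the covariates limits the useful degree to $D$.

**Corollary 4.2.** *There are universal constants $c_0,C_0>0$ with the following properties.*

*(i) For all $\kappa\ge4$ and $\alpha>0$ there is a design satisfying Assumption 2.2 whose optimal estimation risk obeys $R^*\ge c_0\exp(-C_0\alpha/\sqrt\kappa)$ for every $\sigma>0$.*

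*(ii) For all $\alpha\ge1$ there is a design with $\kappa\le C_0\alpha^2$ whose optimal prediction risk obeys $R^*\ge c_0/\alpha^2$ for every $\sigma>0$.*

By (i), an algorithm with $o(d^2)$ bits needs asymptotically at least $C_0^{-1}d\sqrt\kappa\log(c_0/\eta)$ samples to guarantee estimation risk $\eta$, however small the noise. In contrast, least squares with $2d$ samples has limiting estimation risk at most $\kappa\sigma^2$.

**Remark 4.3.** Both bounds have the right order as $\sigma\downarrow0$. In our normalization, the averaged accelerated SGD of Varre and Flammarion (2022), started at estimation risk $r$, has prediction risk $\mathcal O(r/\alpha^2+\sigma^2/\alpha)$. Restarting it after every $C\sqrt\kappa\,d$ samples gives estimation risk $\mathcal O(e^{-c\alpha/\sqrt\kappa}+\sqrt\kappa\,\sigma^2)$.

## 5 Discussion

When the eigenvectors of the covariance are unknown and $n$ is proportional to $d$, scalar weighting of gradients extracts everything that subquadratic memory allows. In particular, the $\sqrt\kappa$ dependence of accelerated SGD is optimal among all such algorithms.

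Three questions remain open. First, our score argument needs $\sigma>0$, so exact labels require another idea. Second, our bound on the constant in Theorem 2.3 grows at least exponentially with $\alpha$, and letting $\kappa$ grow polynomially with $d$ would need an estimate that is uniform in time. Third, we do not know how many of the $2^B-1$ vectors in (3) are needed to approach $R^*$.

## A Proof of Main Results

Fix $B\ge\alpha$, so that $\varepsilon\le1$. Constants $C$ depend only on $\alpha,\kappa,\sigma,w$, and never on $B$. We put $\tau=\int\lambda\,d\mu\ge1/\kappa$. Functions $f$ of $\Sigma$ are always continuous on $(0,1]$.

### A.1 Technical Lemmas

**Finite precision.** The matrix $X_b^TY_b$ is a sum of one term per sample, so it can be accumulated in a stream. Round each entry of the running sum to a multiple of $d^{-3}$ and clip it to $[-d,d]$. This takes $\mathcal O(2^Bd\log d)$ bits. The quantities $|X_b|$ and $|\mathbf y_b|/\sqrt d$ have bounded moments of all orders, so clipping occurs with probability smaller than any power of $d$. The stored columns therefore differ from the exact ones by $o(\sqrt d)$ in every $L^p$, uniformly in $H$.

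**The transcript.** Take an algorithm with $o(d^2)$ bits and let $H$ be Haar distributed. By averaging, we may fix the seed. Run the scheme (3) alongside the algorithm, and let $W_b$ be their joint state after batch $b$. It takes at most $\exp(\delta d^2)$ values, where $\delta=\delta_d\to0$. From now on $V_b$ denotes the stored matrix.

**A latent design.** Put $\rho=\delta^{1/8}$ and
$$
\Sigma_\circ=\Sigma-\rho I,\qquad\theta_\circ=\Sigma_\circ^{-1}\Sigma\theta,\qquad\sigma_\circ^2=\sigma^2+(\theta^T\Sigma\theta-\theta_\circ^T\Sigma_\circ\theta_\circ)/d .
$$
These parameters have the form (2), with the same limits $\mu$ and $\nu$. The number $\sigma_\circ$ is deterministic and tends to $\sigma$.

Let $(x,y)$ follow (1) with the new parameters, and let $x'\sim\mathcal N(0,I/d)$ be independent. Comparing covariances shows that $(x+\sqrt\rho\,x',y)$ has the law of an original sample. Using $(\Sigma_\circ,\theta_\circ)$ in the risk changes its square root by a factor $1+o(1)$ and an additive $o(1)$.

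We therefore drop the circles and work in the following setting. The batches $(X_b,\mathbf y_b)$ follow (1), and $W_b$ is a function of
$$
W_{b-1},\qquad X_b+\sqrt\rho\,X_b',\qquad\mathbf y_b .
$$
We keep the notation $Y_b=(\mathbf y_b,X_bV_{b-1})$ and $U_b=(\theta,V_b)$. Since $\rho\to0$, the new columns of $V_b$ still equal $X_b^TY_b$ up to $o(\sqrt d)$ in every $L^p$.

When $b$ is fixed we write $X,X',\mathbf y,Y$ without the subscript, and set
$$
M=X^TX,\qquad\xi=(\mathbf y-X\theta)/\sigma,\qquad g=X^T\xi/\sigma .
$$

**Lemma A.1.** *In probability, $d^{-1}U_b^Tf(\Sigma)U_b\to\int f\,d\Gamma_b$. Also $d^{-1}\xi^TY\to\varepsilon\sigma e_1^T$ and $d^{-1}\operatorname{tr}(Mf(\Sigma))\to\varepsilon\int\lambda f\,d\mu$ in probability.*

**A limiting Hilbert space.** Call a sequence of random vectors $a=(a_d)$ *tame* if every moment of $|a_d|/\sqrt d$ is bounded in $d$. The columns of $U_b$ and $Y_b$ are tame. Pass to a subsequence that realizes the lower limit in Theorem 2.3(ii), and fix a nonprincipal ultrafilter on it. Taking limits along the ultrafilter, define
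$$
(a,a')=\lim d^{-1}\mathbb E\,a_d^Ta_d',\qquad\|a\|^2=(a,a).
$$
Factoring out null sequences and completing gives one Hilbert space for vectors in $\mathbb R^d$ and one for vectors in $\mathbb R^k$. In these spaces $\mathcal O(x)$ denotes an element of norm at most $Cx$.

Conditional expectations act as orthogonal projections. We say that random matrices $A_d$ are *bounded by $c$* if $|A_d|$ has bounded moments of all orders and $(|A_d|-c)_+\to0$ in probability. By Hölder's inequality, they then define an operator of norm at most $c$.

Let
$$
\mathscr G_b=\sigma(W_1,\dots,W_b),\quad\mathscr F_b=\sigma(H,\mathscr G_b),\quad P_b=\mathbb E(\cdot\mid\mathscr G_b),\quad E_b=\mathbb E(\cdot\mid\mathscr F_b).
$$
Let $\mathcal V_b$ and $\mathcal Y_b$ be the spans, with constant coefficients, of the columns of $V_b$ and $Y_b$. These spaces are finite dimensional, and they satisfy $X\mathcal V_{b-1}\subset\mathcal Y_b$ and $X^T\mathcal Y_b\subset\mathcal V_b$. Let $\mathcal L_b$ be the closure of the *elementary* vectors
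$$
a=f_0(\Sigma)\theta+\sum_lf_l(\Sigma)v_l,\qquad v_l\text{ the columns of }V_b. \tag{6}
$$
We have $E_{b-1}X^TY=(k/d)\Sigma U_{b-1}$. Let $\mathcal N_b$ be the closed span of the vectors $f(\Sigma)\zeta$, where $\zeta$ is a column of $X^TY-(k/d)\Sigma U_{b-1}$. Then
$$
\mathcal L_b=\mathcal L_{b-1}\oplus\mathcal N_b .
$$
On $\mathcal L_b$, the operator $E_b$ is the identity and $E_{b-1}$ is the orthogonal projection onto the first summand.

**Scores.** For a skew-symmetric matrix $\omega$, let $D_\omega$ be the derivative along $H\mapsto e^{u\omega}H$ at $u=0$, with the observations held fixed. Thus $D_\omega\theta=\omega\theta$ and $D_\omega f(\Sigma)=\omega f(\Sigma)-f(\Sigma)\omega$. An observation with likelihood $p(H)$ has *score* $S$ if $D_{h\wedge v}\log p=d\,h^TSv$ for all $h,v\in\mathbb R^d$.

Up to a constant, the log-likelihood of batch $b$ is $-\frac d2\operatorname{tr}(\Sigma^{-1}M)-|\mathbf y-X\theta|^2/(2\sigma^2)$. Its score is therefore
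$$
K_b=\Sigma^{-1}M-M\Sigma^{-1}+d^{-1}g\wedge\theta,\qquad E_{b-1}K_b=0. \tag{7}
$$
The score of a statistic is the conditional mean of the score of the data. Barnes et al. (2020) also base their communication bounds on this fact. Hence $(W_1,\dots,W_b)$ has score
$$
S_b=E_b\sum_{j\le b}K_j=S_{b-1}+E_bK_b,\qquad S_0=0.
$$
The second equality holds because, given $\mathscr F_{b-1}$, the state $W_b$ is independent of the earlier batches. All these matrices are skew-symmetric.

The next lemma is a conditional form of the Schwinger–Dyson equation for Haar measure (see Collins et al., 2009). For a vector $a$ that depends on the observations and smoothly on $H$, define $\operatorname{div}a\in\mathbb R^d$ by
$$
h^T\operatorname{div}a=-d^{-1}\sum_je_j^TD_{h\wedge e_j}a .
$$

**Lemma A.2.** *Let $\mathscr G$ be generated by an observation with a smooth positive likelihood and score $S$. Then $\mathbb E(\operatorname{div}a\mid\mathscr G)=\mathbb E(Sa\mid\mathscr G)$. If the symmetric matrix $A$ and the vector $v$ are $\mathscr G$-measurable and $F=f(\Sigma)$, then*
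$$
\operatorname{div}(AFv)=\frac{\operatorname{tr}A}{d}Fv-\frac{\operatorname{tr}(AF)}{d}v-\frac{(AF-FA)v}{d},\qquad
\operatorname{div}(AF\theta)=\frac{\operatorname{tr}A}{d}F\theta-\frac{AF\theta}{d}.
$$

**Lemma A.3.** *For each batch $b$ the following hold.*

*(a) If $E_{b-1}a=a$, then $\|Xa\|\le\sqrt\varepsilon\|a\|$. For every $r$, $\|E_{b-1}X^Tr\|\le\sqrt\varepsilon\|r\|$.*

*(b) The matrices $X$ and $S_b$ are bounded by $C$. The matrices $XX^T-\tau I$, $X\Sigma^{-1}X^T-I$, $\theta\xi^T/d$ and $g\wedge\theta/d$ are bounded by $C\sqrt\varepsilon$.*

*(c) The matrix $S_{b-1}X^T$ is bounded by $C\sqrt\varepsilon$, and $S_{b-1}$ vanishes on $\mathcal N_b$.*

*(d) For $\Delta\in\mathcal N_b$, $\operatorname{dist}(X\Delta,\mathcal Y_b)\le\sqrt\varepsilon\|\Delta\|$.*

Lemmas A.1–A.3 are proved in Appendix B. We record two consequences. First, Lemma A.2 with $A=I$ gives, for $a$ as in (6),
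$$
\operatorname{div}a=a-\Pi a,\qquad P_b(I-S_b)a=\Pi a,\qquad\text{where }\ \Pi a=\sum_l\Big(\int f_l\,d\mu\Big)v_l . \tag{8}
$$
The middle identity and Lemma A.3(b) show that $\Pi$ is well defined and extends to an operator $\mathcal L_b\to\mathcal V_b$ of norm at most $C$.

Second, let $a\in\mathcal L_{b-1}$ be elementary. Then $\theta^Ta/d\to(\theta,a)$ by Lemma A.1. Also $g^Ta/d\to0$, because $\xi$ is independent of $Xa$. By (7) and continuity, every $a\in\mathcal L_{b-1}$ satisfies
$$
K_ba=\Sigma^{-1}Ma-M\Sigma^{-1}a+\sigma^{-2}(\theta,a)\,X^T(\mathbf y-X\theta). \tag{9}
$$

### A.2 Proof of Theorem 2.3

Let $c$ attain (5). The estimator $\theta-U_Bc$ is a combination of the columns of $V_B$, and its error is $U_Bc$. The risk of the exact scheme does not depend on $H$, by rotation invariance. Part (i) now follows from Lemma A.1, tameness and the precision estimate above.

For part (ii), let $Q_b$ be the orthogonal projection onto $\mathcal L_b$ and define
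$$
\ell_b=\sup\{\|(I-Q_b)S_ba\|:\ a\in\mathcal L_b,\ \|a\|\le1\}.
$$
We will show that $\ell_B^2\le C\varepsilon$. The main step is the following lemma. It says that what the memory retains about $Ma$ is, up to a small error, already computed by (3).

**Lemma A.4.** *For $a\in\mathcal L_{b-1}$,*
$$
\operatorname{dist}(E_bMa,\mathcal V_b)\le C\sqrt\varepsilon\,(\ell_{b-1}+\sqrt\varepsilon)\,\|a\|.
$$

*Proof.* By continuity we may take $a$ elementary. Write $S=S_{b-1}$, $Q=Q_{b-1}$ and $K=K_b$.

*Step 1: a weak extra observation.* As in Eldan (2020), we add a small Gaussian observation to control a conditional covariance. Let $Z=\sqrt\gamma\,a+g_0$, where $g_0$ is an independent standard Gaussian vector. Put
$$
\mathscr G'=\sigma(\mathscr G_{b-1},X,\mathbf y,Z),\qquad P'=\mathbb E(\cdot\mid\mathscr G'),\qquad\Psi=\operatorname{Cov}(a\mid\mathscr G').
$$
In a Gaussian channel, $\frac{d}{d\gamma}\mathbb E\operatorname{tr}\Psi=-\mathbb E|\Psi|_F^2$ (Payaró and Palomar, 2009). We can therefore choose a deterministic $\gamma\in[0,\rho]$ with
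$$
\mathbb E|\Psi|_F^2\le\mathbb E|a|^2/\rho. \tag{10}
$$
The score of $Z$ is $\frac{\sqrt\gamma}{d}\{g_0\wedge a-\sum_l(f_l(\Sigma)g_0)\wedge v_l\}$. It defines the zero operator because $\gamma\to0$. So in the limit, Lemma A.2 applies to $P'$ with score $S+K$.

Decompose
$$
Xa=P'Xa+r,\qquad r=X(a-P'a).
$$
Then $P'r=0$, and $\|r\|\le\|Xa\|\le\sqrt\varepsilon\|a\|$ by Lemma A.3(a).

*Step 2: $P'Xa$ is close to $\mathcal Y_b$.* Lemma A.2 and (8) give $P'(I-S-K)u=\Pi u$ for elementary $u$, and hence for all $u\in\mathcal L_{b-1}$. Multiplying by $X$, which commutes with $P'$, we get
$$
P'(Xu-XSu-XKu)\in\mathcal Y_b .
$$
By (9) and Lemma A.3(a,b),
$$
XKu=Xu-\tau X\Sigma^{-1}u+\tau\sigma^{-2}(\theta,u)(\mathbf y-X\theta)+\mathcal O(\varepsilon\|u\|).
$$
Since $P'\mathbf y=\mathbf y\in\mathcal Y_b$, it follows that
$$
P'X\{Lu-(I-Q)Su\}\in\mathcal Y_b+\mathcal O(\varepsilon\|u\|),\qquad Lu=\tau\Sigma^{-1}u+\tau\sigma^{-2}(\theta,u)\theta-QSu .
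$$
The bounded operator $L$ maps $\mathcal L_{b-1}$ to itself. Because $S$ is skew, $(Lu,u)\ge\tau\|u\|^2$. By the Lax–Milgram theorem we can solve $Lu=a$ with $\|u\|\le\kappa\|a\|$.

The vector $(I-Q)Su$ is fixed by $E_{b-1}$ and has norm at most $\ell_{b-1}\|u\|$. Lemma A.3(a) then yields
$$
\operatorname{dist}(P'Xa,\mathcal Y_b)\le C\sqrt\varepsilon\,(\ell_{b-1}+\sqrt\varepsilon)\|a\|. \tag{11}
$$

*Step 3: $P'\Sigma^{-1}X^Tr$ is small.* We apply Lemma A.2 to the vector $X^Tr=Ma-MP'a$. The second term is $\mathscr G'$-measurable, so its divergence is zero. The formulas of Lemma A.2 with $A=M$, together with Lemma A.1, give
$$
\operatorname{div}(X^Tr)=\varepsilon(\tau a-\Pi\Sigma a)=\mathcal O(\varepsilon\|a\|).
$$
By Lemma A.3(c), $SX^Tr=\mathcal O(\varepsilon\|a\|)$. By (7) and Lemma A.3(b),
$$
KX^Tr=\tau\Sigma^{-1}X^Tr-X^Tr+\mathcal O(\varepsilon\|a\|).
$$
Insert these into $P'\operatorname{div}(X^Tr)=P'(S+K)X^Tr$ and use $P'X^Tr=0$. We obtain
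$$
\|P'\Sigma^{-1}X^Tr\|\le C\varepsilon\|a\|. \tag{12}
$$

*Step 4: the memory does not retain $X^Tr$.* We work at finite $d$ and integrate by parts in the rows $x_i$ of $X$. Let $p$ be the density of $(X,\mathbf y)$ given $H$. Then
$$
\sum_ir_i\nabla_{x_i}\log p=-dJ,\qquad J=\Sigma^{-1}X^Tr-\frac{\theta\,\xi^Tr}{\sigma d}.
$$
Differentiating Bayes' formula for $P'a$ in $r_i=x_i^T(a-P'a)$ gives
$$
\sum_i\nabla_{x_i}r_i=k(a-P'a)+d\,P'J .
$$
Let $\pi(X,\mathbf y)$ be the probability of the realized value of $W_b$ given $(W_{b-1},X,\mathbf y)$. It is a Gaussian convolution in $X$, so
$$
\nabla_X\log\pi=d\,\Xi,\qquad\Xi=\rho^{-1/2}\,\mathbb E(X'\mid\mathscr G_b,X,\mathbf y).
$$
Fix $H$, $\mathbf y$, $Z$ and the values of $W_1,\dots,W_b$. Then $\sum_i\int\nabla_{x_i}(r_i\,p\,\pi)\,dX=0$. Indeed, $p$ has Gaussian tails, $\pi$ and its gradient are bounded, and $r$ and its gradient grow at most polynomially because $H$ ranges over a compact set. Integrating over $\mathbf y$ and $Z$ gives
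$$
E_bJ=E_b\big\{(k/d)(a-P'a)+P'J+\Xi^Tr\big\}. \tag{13}
$$

We show that the last term is null. If a law has relative entropy $h$ with respect to $\mathcal N(0,I/d)$, its mean has squared norm at most $2h/d$. The matrix $X'$ is independent of $(\mathscr G_{b-1},X,\mathbf y)$, and $W_b$ has entropy at most $\delta d^2$. Therefore $\mathbb E|\Xi|_F^2\le2\delta d/\rho$.

By Jensen's inequality, $\sqrt\rho\,|\Xi|$ has bounded moments of all orders. Using $|\Xi|_F\le\sqrt d\,|\Xi|$ and Hölder's inequality,
$$
\mathbb E\,|X|^4|\Xi|^2|\Xi|_F^2\le\sqrt d\;\mathbb E\,|X|^4|\Xi|^3|\Xi|_F\le Cd\,\delta^{1/2}\rho^{-2}.
$$
Given $\mathscr G'$, the state $W_b$ is independent of $H$. Together with (10), this gives
$$
\mathbb E|\Xi^Tr|^2=\mathbb E\operatorname{tr}(X^T\Xi\,\Xi^TX\,\Psi)\le\mathbb E\,|X|^2|\Xi|\,|\Xi|_F|\Psi|_F\le C\,(d\,\mathbb E|a|^2)^{1/2}\,\delta^{1/4}\rho^{-3/2}.
$$
The right side is $o(d)$, since $\delta^{1/4}\rho^{-3/2}=\delta^{1/16}$.

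Thus (13) implies $\|E_bJ\|\le\varepsilon\|a\|+\|P'J\|$. By Lemma A.3(b), $J=\Sigma^{-1}X^Tr+\mathcal O(\varepsilon\|a\|)$. Since $\Sigma$ commutes with $E_b$, (12) now gives $\|E_bX^Tr\|\le C\varepsilon\|a\|$.

Finally, $E_bMa=E_bX^TP'Xa+E_bX^Tr$. We have $X^T\mathcal Y_b\subset\mathcal V_b$, and $E_b$ fixes $\mathcal V_b$. The lemma therefore follows from (11). ∎

**Lemma A.5.** *We have $\ell_B^2\le C\varepsilon$.*

*Proof.* Let $a\in\mathcal L_{b-1}$ and $\Delta\in\mathcal N_b$. By Lemma A.3(c),
$$
S_b(a+\Delta)=S_{b-1}a+E_b(K_ba)+E_b(K_b\Delta).
$$
We reduce each term modulo $\mathcal L_b$.

The first term is congruent to $z_0=(I-Q_{b-1})S_{b-1}a$. Here $E_{b-1}z_0=z_0$ and $\|z_0\|\le\ell_{b-1}\|a\|$.

For the second term, use (9) and apply Lemma A.4 to $a$, $\Sigma^{-1}a$ and $(\theta,a)\theta$. This shows that it is congruent to some $z_1$ with
$$
\|z_1\|\le C\sqrt\varepsilon\,(\ell_{b-1}+\sqrt\varepsilon)\|a\|.
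$$
Since $E_{b-1}(K_ba)=0$ and $E_{b-1}\mathcal L_b\subset\mathcal L_b$, we have $E_{b-1}z_1\in\mathcal L_b$. Replacing $z_1$ by $(I-E_{b-1})z_1$, we may assume that $E_{b-1}z_1=0$.

For the third term, Lemma A.3(d) gives $X\Delta=y'+r'$ and $X\Sigma^{-1}\Delta=y''+r''$, with $y',y''\in\mathcal Y_b$ and $\|r'\|,\|r''\|\le C\sqrt\varepsilon\|\Delta\|$. By Lemma A.1, the vector $g\,\theta^T\Delta/d$ is null and $\xi^Ty'/d$ converges to a constant. So by (7) the third term is congruent to
$$
z_2=E_b\Big\{\Sigma^{-1}X^Tr'-X^Tr''-\frac{\theta\,\xi^Tr'}{\sigma d}\Big\}.
$$
By Lemma A.3(a,b), $\|z_2\|\le C\sqrt\varepsilon\|\Delta\|$ and $\|E_{b-1}z_2\|\le C\varepsilon\|\Delta\|$.

Split the sum orthogonally by means of $E_{b-1}$, and use $(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2$ on the first part:
$$
\begin{aligned}
\|z_0+z_1+z_2\|^2&=\|z_0+E_{b-1}z_2\|^2+\|z_1+(I-E_{b-1})z_2\|^2\\
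&\le\{(1+C\varepsilon)\ell_{b-1}^2+C\varepsilon^2\}\|a\|^2+C\varepsilon\|\Delta\|^2 .
\end{aligned}
$$
Since $\|a+\Delta\|^2=\|a\|^2+\|\Delta\|^2$, we conclude that
$$
\ell_b^2+\varepsilon\le\max\{(1+C\varepsilon)(\ell_{b-1}^2+\varepsilon),\ (C+1)\varepsilon\}.
$$
Starting from $\ell_0=0$ and using $B\varepsilon=\alpha$, we get $\ell_B^2\le(C+1)e^{C\alpha}\varepsilon$. ∎

*Completion of the proof of (ii).* Let $e=U_Bc$ be the error of the optimally weighted scheme, and put $u=w(\Sigma)e\in\mathcal L_B$. The normal equations for (5) say that $u\perp\mathcal V_B$. Since $P_B$ fixes $\mathcal V_B$, we also have $P_Bu\perp\mathcal V_B$.

Because $S_B$ is skew, there is $a\in\mathcal L_B$ with $a-Q_BS_Ba=u$ and $\|a\|\le\|u\|$. By (8),
$$
P_Bu=\Pi a+P_B(I-Q_B)S_Ba .
$$
Take the inner product with $P_Bu$. Since $\Pi a\in\mathcal V_B$, we find $\|P_Bu\|\le\ell_B\|u\|$. Moreover $\|u\|\le C$, because $R_B\le\int w\,d\nu$. Hence $\|P_Bu\|^2\le C\varepsilon$ by Lemma A.5.

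The error of the given algorithm is $\theta-\hat\theta=e+z$, where $z$ is $\mathscr G_B$-measurable. Let $w_0>0$ be the minimum of $w$ on $[1/(2\kappa),1]$. For all large $d$,
$$
\begin{aligned}
\mathbb E(e+z)^Tw(\Sigma)(e+z)&\ge\mathbb E\,e^Tw(\Sigma)e+2\,\mathbb E\,z^TP_Bu+w_0\,\mathbb E|z|^2\\
&\ge\mathbb E\,e^Tw(\Sigma)e-w_0^{-1}\,\mathbb E|P_Bu|^2 .
\end{aligned}
$$
Dividing by $d$ and passing to the limit gives the lower bound $R_B-C\varepsilon$. ∎

### A.3 Proof of Corollary 3.1

By Lemma A.1, we have $\Sigma\theta=\lambda_0\theta$, and $\Sigma$ is the identity on each $\mathcal N_b$. So every element of $\mathcal V_b$ has the form $c\theta+z$ with $z\perp\theta$ and $\Sigma z=z$. Let $\psi_b$ be the largest value of $c^2/\|z\|^2$ on $\mathcal V_b$, with $\psi_0=0$. Then $R_B=1/(1+\psi_B)$.

For $b\ge2$, let $v=\theta+z\in\mathcal V_{b-1}$ attain $\psi_{b-1}$. The space $\mathcal V_{b-1}$ is spanned by $v$ and by its elements $z'$ with $c=0$. By optimality, each such $z'$ is orthogonal to $z$. Batch $b$ adds the vectors
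$$
X^T\mathbf y=\varepsilon\lambda_0\theta+\zeta_1,\qquad Mv-\varepsilon v=\varepsilon(\lambda_0-1)\theta+\zeta_2,\qquad Mz'-\varepsilon z'=\zeta',
$$
with $\zeta_1,\zeta_2,\zeta'\in\mathcal N_b$. By (4), each $\zeta'$ is orthogonal to $\zeta_1$ and $\zeta_2$. The Gram matrix of $(\zeta_1,\zeta_2)$ is $\varepsilon A$, where
$$
A=\begin{pmatrix}\lambda_0+\sigma^2&\lambda_0\\ \lambda_0&\lambda_0+1/\psi_{b-1}\end{pmatrix}.
$$
Maximal signal-to-noise ratios add across families with mutually orthogonal noise. Therefore
$$
\psi_b=\psi_{b-1}+\varepsilon\,(\lambda_0,\lambda_0-1)A^{-1}(\lambda_0,\lambda_0-1)^T=\psi_{b-1}+\varepsilon G(\psi_{b-1}).
$$
For $b=1$ only $X^T\mathbf y$ is added, and $\psi_1=\varepsilon G(0)$. This is Euler's method for $\psi'=G(\psi)$. It converges because $G$ is Lipschitz on $[0,\infty)$. ∎

### A.4 Proof of Theorem 4.1

Take $B$ so large that $\varepsilon\le\beta/128$. Write $\|a\|_\Sigma^2=(a,\Sigma a)$ and $\|a\|_w^2=(a,w(\Sigma)a)$. Let $\mathcal U_b$ be the set of combinations $U_bc$, each identified with its coefficient vector $c$. For $q=U_{b-1}c$ put $N_bq=X_b^TY_bc$. By Lemma A.1,
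$$
N_bq=\varepsilon\Sigma q+\zeta_b(q),\qquad\zeta_b(q)\in\mathcal N_b,\qquad\|\zeta_b(q)\|_\Sigma^2=\varepsilon\beta\,c^T\Omega_{b-1}c\ge\varepsilon\beta\|q\|_\Sigma^2 . \tag{14}
$$
Assign a polynomial $f_e$ to each $e\in\mathcal U_B$, linearly in $e$, by $f_\theta=1$ and $f_{N_bq}(z)=\varepsilon zf_q(z)$. Then $f_e(0)$ is the coefficient of $\theta$ in $e$. By induction, $E_0e=f_e(\Sigma)\theta$, and hence
$$
\int wf_e^2\,d\nu\le\|e\|_w^2. \tag{15}
$$

We bound $f_e$ on the complex disc $|z|\le2$. Split the batches into at most $m=\lceil128\alpha/\beta\rceil$ consecutive groups, each containing at most $\beta/(64\varepsilon)$ batches. Suppose that a group starts after batch $b_0$ and that $|f_e(z)|\le\Phi\|e\|_\Sigma$ on $\mathcal U_{b_0}$. We show by induction on $b$ that $|f_e(z)|\le4\Phi\|e\|_\Sigma$ on $\mathcal U_b$ for every $b$ in the group.

Write $e\in\mathcal U_b$ as $e=e'+\sum_{b_0<j\le b}N_jq_j$, with $e'\in\mathcal U_{b_0}$ and $q_j\in\mathcal U_{j-1}$. Set
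$$
T^2=\|e'\|_\Sigma^2+\beta\sum_j\varepsilon\|q_j\|_\Sigma^2 .
$$
By the Cauchy–Schwarz inequality, $\sum_j\varepsilon\|q_j\|_\Sigma\le T/8$. The vectors $e'$ and $\zeta_j(q_j)$ are mutually orthogonal in the inner product $(\cdot,\Sigma\,\cdot)$. So (14) gives $\|e\|_\Sigma\ge T-T/8\ge T/2$. By the induction hypothesis,
$$
|f_e(z)|\le\Phi\|e'\|_\Sigma+2\cdot4\Phi\sum_j\varepsilon\|q_j\|_\Sigma\le2\Phi T\le4\Phi\|e\|_\Sigma ,
$$
which completes the induction.

On $\mathcal U_0$ we may take $\Phi=1/\|\theta\|_\Sigma$. Since $w(\lambda)\ge\lambda$, every $e\in\mathcal U_B$ satisfies
$$
\sup_{|z|\le2}|f_e(z)|\le4^m\|e\|_w/\|\theta\|_\Sigma .
$$

Now let $e$ attain (5), and let $p$ be the Taylor polynomial of $f_e$ of degree $D$ at zero. Then $p(0)=1$. By Cauchy's estimates and the choice of $D$,
$$
\sup_{[0,1]}|f_e-p|\le2^{-D}4^m\|e\|_w/\|\theta\|_\Sigma\le\|e\|_w/\|\theta\|_w .
$$
Combining this with (15) gives $(\int wp^2d\nu)^{1/2}\le2\|e\|_w$. Thus $\mathrm{CG}_D\le4R_B$, and we let $B\to\infty$. ∎

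### A.5 Proof of Corollary 4.2

Given $D$ and $\kappa\ge4$, let $T_D$ be the Chebyshev polynomial of degree $D$ transplanted to $[1/\kappa,1]$. Let $z_0,\dots,z_D$ be its extremal points, with Lagrange basis polynomials $L_0,\dots,L_D$. Both $L_j(0)$ and $T_D(z_j)=\pm1$ alternate in sign. Hence
$$
\sum_j|L_j(0)|=|T_D(0)|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^D\le e^{4D/\sqrt\kappa}.
$$
Take $\nu=|T_D(0)|^{-1}\sum_j|L_j(0)|\,\delta_{z_j}$ and $\mu=(\delta_1+\nu)/2$. These finitely supported measures are the limits of a sequence $(\Lambda,t)$ satisfying Assumption 2.2, and $\beta\ge1/2$.

If $\deg p\le D$ and $p(0)=1$, then $1=\sum_jL_j(0)p(z_j)\le|T_D(0)|\int|p|\,d\nu$. Therefore
$$
\int p^2d\nu\ge e^{-8D/\sqrt\kappa}.
$$

For (i), choose $D=2\lceil256\alpha\rceil+\lceil\frac12\log_2\kappa\rceil$, which is at least the degree in Theorem 4.1. Then $R^*\ge\frac14e^{-8D/\sqrt\kappa}$. The claim follows because $(\log\kappa)/\sqrt\kappa$ is bounded.

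For (ii), choose $D=2\lceil256\alpha\rceil$ and $\kappa=D^2$. Since $\lambda\ge1/\kappa$ on the support of $\nu$, Theorem 4.1 gives $R^*\ge e^{-8}/(4D^2)$. ∎

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

We use induction on $b$ and Gaussian conditioning, as in Bolthausen (2014) and Bayati and Montanari (2011). The case $b=0$ is Assumption 2.2.

Condition on $\mathscr F_{b-1}$ and write $X=G\Sigma^{1/2}/\sqrt d$, where $G$ has independent standard normal entries. The rows of $Y=XU_{b-1}+\sigma\xi e_1^T$ are independent Gaussian vectors whose covariance tends to $\Omega_{b-1}$. The law of large numbers gives $Y^TY/d\to\varepsilon\Omega_{b-1}$, as well as the last two claims of the lemma.

Let $A$ be the orthogonal projection onto the column space of $\Sigma^{1/2}U_{b-1}$. Its rank is at most $2^B$. The matrix $AG^TY/\sqrt d$ has conditional mean $(k/d)\Sigma^{1/2}U_{b-1}$, and its fluctuation is bounded in probability. Also $G(I-A)$ is independent of $(GA,\xi)$, and hence of $Y$. So, up to terms that are $o(\sqrt d)$ in probability,
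$$
X^TY=\varepsilon\Sigma U_{b-1}+\Sigma^{1/2}\tilde G^TY/\sqrt d ,
$$
where $\tilde G$ is a standard Gaussian matrix independent of $Y$ and $\mathscr F_{b-1}$.

Given $Y$, the rows of $\tilde G^TY/\sqrt d$ are independent $\mathcal N(0,Y^TY/d)$ vectors. By Chebyshev's inequality, the second term has normalized $f(\Sigma)$-Gram matrix tending to $\varepsilon\Omega_{b-1}\int\lambda f\,d\mu$. Its normalized cross products with $f(\Sigma)U_{b-1}$ tend to zero. This gives (4). ∎

### B.2 Proof of Lemma A.2

Invariance of Haar measure gives $\int D_{h\wedge e_j}(a_j\,p)\,dH=0$ for each $j$. Sum over $j$ and divide by $\int p\,dH$. Since $\sum_ja_jD_{h\wedge e_j}\log p=d\,h^TSa$, the first claim follows.

For any matrix $N$ and vector $u$,
$$
\sum_je_j^TN(h\wedge e_j)u=h^TN^Tu-(\operatorname{tr}N)\,h^Tu .
$$
Apply this to $D_\omega(AFv)=A\omega Fv-AF\omega v$ and to $D_\omega(AF\theta)=A\omega F\theta$ to obtain the two formulas. ∎

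### B.3 Proof of Lemma A.3

(a) If $a$ is $\mathscr F_{b-1}$-measurable, then $E_{b-1}|Xa|^2=(k/d)\,a^T\Sigma a\le(k/d)|a|^2$. The second inequality is the adjoint of the first.

(b) Let $G$ be a $k\times d$ standard Gaussian matrix and let $A$ be symmetric with $|A|\le1$. Bernstein's inequality and a net of the unit sphere of $\mathbb R^k$ (Vershynin, 2018, Chapters 2 and 4) give
$$
|GAG^T-(\operatorname{tr}A)I|\le C(\sqrt{kd}+k)
$$
with exponential tails. Taking $A=\Sigma$ and $A=I$ gives the bounds on $X$, $XX^T-\tau I$ and $X\Sigma^{-1}X^T-I$. The two low-rank matrices are bounded by $C\sqrt\varepsilon$ because $|\xi|^2/d\to\varepsilon$.

The sum $\sum_{j\le b}K_j$ is given by (7) with the first $b$ batches stacked together. The stacked matrix has at most $n$ rows, so the sum is bounded by a constant $C$ that does not depend on $B$. By Jensen's inequality, the same holds for $S_b$.

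(c) We first show that $\mathbb E|S_b|_F^2=o(d)$ for every $b$. Let $N=E_bM-(k/d)\Sigma$, and let $A$ be its matrix sign, so that $|N|_*=\operatorname{tr}(AN)$. Given $\mathscr F_{b-1}$, the matrix $A$ takes at most $\exp(\delta d^2)$ values.

For each fixed symmetric $A'$ with $|A'|\le1$ and each $0<u\le1/4$, the chi-square moment generating function gives
$$
\log E_{b-1}\exp\big\{ud\operatorname{tr}\big(A'(M-(k/d)\Sigma)\big)\big\}\le2u^2kd .
$$
Bounding the maximum over the values of $A$ by a sum and applying Jensen's inequality yields $\mathbb E|N|_*\le\delta d/u+2uk$. This is $o(d)$ for $u=\sqrt\delta$.

By (7), $E_bK_b=\Sigma^{-1}N-N\Sigma^{-1}+d^{-1}(E_bg)\wedge\theta$. Hence $\mathbb E|S_b|_*=o(d)$. Since $|S_b|_F^2\le|S_b|\,|S_b|_*\le d\,|S_b|^2$, part (b) and uniform integrability give $\mathbb E|S_b|_F^2=o(d)$.

Given $\mathscr F_{b-1}$, the matrix $S_{b-1}$ is fixed. Apply Chevet's inequality $\mathbb E|GA|\le|A|_F+\sqrt k\,|A|$ and Gaussian concentration with $A=\Sigma^{1/2}S_{b-1}^T$. This shows that $S_{b-1}X^T$ is bounded by $C\sqrt\varepsilon$.

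Next, the $l$-th column $\zeta_l$ of $X^TY-(k/d)\Sigma U_{b-1}$ is the sum of the $k$ conditionally independent terms $x_iY_{il}$, each centered. By the Gaussian fourth moment formula, with $F=S_{b-1}f(\Sigma)$,
$$
E_{b-1}|F\zeta_l|^2\le3(k/d)\,|F|_F^2\;E_{b-1}Y_{1l}^2 .
$$
The expectation of the right side is $o(d)$, so $S_{b-1}$ vanishes on $\mathcal N_b$.

(d) By continuity we may take $\Delta=\sum_lf_l(\Sigma)\zeta_l$. Let $u_l$ be the columns of $U_{b-1}$. Then $\Delta=\sum_i\Delta_i$, where
$$
\Delta_i=\sum_lf_l(\Sigma)\,(x_iY_{il}-\Sigma u_l/d)
$$
are centered and independent given $\mathscr F_{b-1}$. Write
$$
(X\Delta)_i=x_i^T\Delta_i+x_i^T(\Delta-\Delta_i).
$$
The quadratic forms $x_i^Tf_l(\Sigma)x_i$ concentrate. So the first term equals $\sum_l(\int\lambda f_l\,d\mu)Y_{il}+o(1)$ in $L^2$, uniformly in $i$, and these terms form an element of $\mathcal Y_b$.

The vector $\Delta-\Delta_i$ is conditionally independent of $x_i$. The second term therefore has second moment at most $\mathbb E|\Delta-\Delta_i|^2/d\le\mathbb E|\Delta|^2/d$. Summing over the $k$ rows and dividing by $d$ gives $\operatorname{dist}(X\Delta,\mathcal Y_b)^2\le\varepsilon\|\Delta\|^2$. ∎
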